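\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\scrH}{\mathscr{H}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Eloc}{E_{\mathrm{loc}}}
\newcommand{\Egs}{E_{\mathrm{GS}}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Momentum and Walker Autocorrelation in Stochastic Reconfiguration:\\ A Drift Law and a Sharp Small-Step Stability Threshold in High Dimension}
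\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SPRING is a momentum form of stochastic reconfiguration (SR) used to train neural wavefunctions. Its convergence theory assumes a fresh batch at every step, whereas Markov chain implementations carry their walkers over. We show that this changes the equation that SPRING solves, even when the walkers are in equilibrium. We consider nowhere vanishing real wavefunctions on finite configuration spaces, reversible samplers with nonnegative spectrum, and small step-sizes. Under moment, size and concentration conditions on the logarithmic derivatives, which allow more parameters than samples, we determine the mean update up to an error that vanishes as the system and the batch grow. With independent batches, or without momentum, it is a regularized natural gradient. Otherwise, a nonnegative combination of time-lagged covariances is subtracted from both the gradient and the SR matrix. In this regime an exactly represented, nondegenerate ground state is attracting if $\mu\rho^2<2\chi/(1+\chi)$. Here $\mu$ is the momentum, $\rho$ is the second eigenvalue of the sampler, and $\chi$ is the least correlation between a variation of the log-wavefunction and the induced variation of the local energy. The threshold is sharp: beyond it there are gapped local spin systems on which the averaged dynamics leaves the ground state and ends with an extensive energy error. We also identify what the overlap indicator of PRIME-SR measures, and show that rotating among $R$ walker pools suppresses the effect at the rate $\mu^R$.
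\end{abstract}

\section{Introduction}

Variational Monte Carlo (VMC) approximates the ground state of a many-body Hamiltonian $\scrH$ by minimizing
\[
L(\theta)=\frac{\langle\psi_\theta|\scrH|\psi_\theta\rangle}{\langle\psi_\theta|\psi_\theta\rangle},\qquad \theta\in\R^{N_p},
\]
using $N_s$ samples from $|\psi_\theta|^2$ per iteration. For neural wavefunctions \cite{carleo}, the standard optimizers descend from stochastic reconfiguration (SR) \cite{sorella}. MinSR \cite{chen,rende} made SR affordable when $N_p>N_s$. SPRING \cite{spring} improves on it by projecting the previous direction, damped by a factor $\mu$, onto the equations of the current batch.

The choice of $\mu$ is delicate. Wang and Liu \cite{wangliu} proved that for independent samples, any $\mu<1$ and small step-sizes, SPRING reaches stationarity up to a sampling error. They exhibited parameter growth at $\mu=1$ and proposed an adaptive rule, PRIME-SR. They left open how to treat realistic sampling, what can make SPRING unstable when $\mu<1$, and which indicators for choosing $\mu$ can be justified. Their error bound also grows with the trace of the SR matrix, and gives no information when this trace is comparable to $N_s$.

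This paper shows that these questions are connected. In Markov chain implementations, each walker takes a few steps between updates and is then used again. One might expect that, for walkers in equilibrium, this only adds noise. For SPRING it changes the drift at leading order. With many parameters, the previous direction has partly interpolated the local energy of each walker. When that walker returns nearby, the projection subtracts this old fit from its new local energy. Each walker thus uses its own past as a baseline, and this baseline is correlated with its present position.

Existing analyses of SPRING and related methods use independent batches \cite{wangliu,weight,sketch}, in \cite{sketch} with squared volume sampling. For plain stochastic gradients in VMC, see \cite{abrahamsen} and, with Markov chain samples, \cite{li}. Hur \cite{hur} studies a single overparameterized SR step as a ridge regression. Outside VMC, it is known that Markovian data bias constant-step linear recursions \cite{bresler,huo}, and \cite{huo} expands this bias for small steps in a fixed problem; see also \cite{an} on adaptive optimizers. Our effect is a bias of this kind in the inner recursion of SPRING. That recursion has step $1/\lambda$, where $\lambda$ is the regularization, so reducing the learning rate does not help. Our formula for the bias is not perturbative. It is close in spirit to the transfer function approximation of adaptive filtering \cite{clarkson}, and its proof adapts the leave-one-out method for sample covariance matrices \cite{baizhou} to whole trajectories.

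\medskip
\noindent\textbf{Contributions.} All results concern the finite-state setting of Section~\ref{sec:background} and small step-sizes.
\begin{enumerate}
\item[(1)] \textbf{A drift law.} Under a moment bound and a size bound on the logarithmic derivatives, Theorem~\ref{thm:drift} gives the mean SPRING update with an error of order $N_s^{-1/2}$. The constant does not otherwise depend on $N_p$, on the spectrum of the SR matrix, or on the mixing time. When certain inner products concentrate, the update is an SR step in which the gradient $g$ is replaced by
\[
g-\sum_{j\ge1}f_j\mu^jg^{(j)},\qquad f_j\ge0,
\]
where $g^{(j)}$ is the gradient covariance taken at time lag $j$.

\item[(2)] \textbf{A sharp stability threshold.} In the same regime, an exactly represented, nondegenerate ground state is attracting if $\mu\rho^2<2\chi/(1+\chi)$ (Theorem~\ref{thm:stable}). Whenever the inequality is reversed, there are gapped local spin systems, with batch size proportional to their size, on which it is unstable (Theorem~\ref{thm:unstable}). No positive momentum is safe for all two-local Hamiltonians.

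\item[(3)] \textbf{An extensive error on a standard model.} For the Jastrow ansatz on the transverse-field Ising chain with field $h>1/2$, heat-bath walkers and $N_s$ proportional to the length, every $\mu\in(0,1)$ raises the limiting energy density (Theorem~\ref{thm:tfi}).

\item[(4)] \textbf{Consequences for momentum control.} For a fixed system and large batches, the overlap used by PRIME-SR measures the lag-one autocorrelation of the walkers (Proposition~\ref{prop:overlap}). Rotating among walker pools restores the drift of independent sampling up to an exponentially small error (Proposition~\ref{prop:pools}).
\end{enumerate}

\noindent\textbf{Organization.} Section~\ref{sec:background} defines the algorithm and its averaged dynamics. Section~\ref{sec:theory} states the main theorems, Section~\ref{sec:control} treats momentum control, and Section~\ref{sec:conclusion} discusses limitations. The longer proofs are in the appendices.

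\medskip
\noindent\textbf{Notations.} We write $\norm{\cdot}$ for the Euclidean, operator and $L^2(\pi)$ norms, and $\norm{\cdot}_p$ for the $L^p$ norm of a random variable or vector. The space of mean-zero functions is $L^2_0(\pi)$, and $\Pi$ is the orthogonal projector onto it. The all-ones vector is $\one$.

\section{Background and Preliminaries}
\label{sec:background}

\subsection{Variational Monte Carlo}

Throughout, the configuration space is finite, $\scrH$ is real symmetric, and $\psi_\theta$ is real, nowhere zero and smooth in $\theta$. Let $\pi_\theta\propto\psi_\theta^2$ and $\Eloc=\scrH\psi_\theta/\psi_\theta$. The centered local energy and logarithmic derivative are
\[
\bar E(x)=\Eloc(x)-L(\theta),\qquad O(x)=\nabla_\theta\log|\psi_\theta(x)|-\E_{\pi_\theta}\nabla_\theta\log|\psi_\theta|.
\]
We omit $\theta$ when it is fixed. Define $J:\R^{N_p}\to L_0^2(\pi)$ by $(Ja)(x)=a^\top O(x)$. The SR matrix is $S=J^*J$, and the gradient of $L$ is $g=2J^*\bar E$.

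\subsection{SPRING with Persistent Walkers}

There are $N_s\ge4$ walkers with arbitrary initial positions. At iteration $k$ they move independently, $X_{k,i}\sim P_{\theta_k}(X_{k-1,i},\cdot)$, and form the batch $\calB_k$. The following assumption is always in force.

\begin{assumption}
The kernel $P_\theta$ is smooth in $\theta$ and reversible with respect to $\pi_\theta$. Its eigenvalues on $L^2_0(\pi_\theta)$ are nonnegative, and the largest of them, $\rho=\rho(\theta)$, is less than $1$.
\end{assumption}

This covers independent sampling, where $\rho=0$, and any even number of steps of an irreducible aperiodic Metropolis chain. It also covers the \emph{heat-bath sampler with time $\tau>0$}, in which each spin is resampled from its conditional law at rate one for a time $\tau$.

For a function $r$, let $r_k\in\R^{N_s}$ list the values $r(X_{k,i})$, centered by their batch mean and divided by $\sqrt{N_s-1}$. Define $O_k\in\R^{N_p\times N_s}$ in the same way, and put $S_k=O_kO_k^\top$. For $\lambda>0$, $0\le\mu<1$ and $\Delta\theta_{-1}=0$, SPRING \cite{spring,wangliu} is the iteration
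\begin{equation}
\begin{aligned}
\Delta\theta_k&=\mu Q_k\Delta\theta_{k-1}+b_k,&\theta_{k+1}&=\theta_k+\eta\Delta\theta_k,\\
Q_k&=\lambda(\lambda I+S_k)^{-1},&b_k&=-(\lambda I+S_k)^{-1}O_k\bar E_k.
\end{aligned}
\tag{SPRING}
\end{equation}
The case $\mu=0$ is regularized MinSR. The norm constraint of \cite{spring} is inactive on bounded parameter sets once $\eta$ is small, so we omit it.

\subsection{The Averaged Dynamics}

Freeze $\theta$ and let the walkers be stationary. The long-run mean of $\Delta\theta_k$ is the \emph{drift}
\begin{equation}
F(\theta)=\sum_{j\ge0}\mu^j\,\E[Q_j\cdots Q_1b_0].
\label{eq:drift}
\end{equation}
We have $\norm{Q_k}\le1$, $\norm{(\lambda I+S_k)^{-1}O_k}\le1/(2\sqrt\lambda)$ and $\E\Vert\bar E_k\Vert^2=\Vert\bar E\Vert^2\le\norm{\scrH}^2$. Hence
\begin{equation}
\norm{\E[Q_j\cdots Q_1b_0]}\le\Vert\bar E\Vert/(2\sqrt\lambda).
\label{eq:term}
\end{equation}
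Thus $F$ is bounded. It is also smooth (Appendix~\ref{app:avg}), so the \emph{averaged flow} $\dot\vartheta=F(\vartheta)$ exists for all times.

We call $\theta^*$ \emph{attracting} if there are $\eta_0,c,C>0$ such that, for every $0<\eta\le\eta_0$ and every initialization,
\[
\mathbb P\big(\norm{\theta_k-\theta^*}\le(1-c\eta)^k\text{ for all }k\big)\ge1-C\norm{\theta_0-\theta^*}^2.
\]
We call it \emph{repelling} if there are $\eta_0>0$ and a neighborhood of $\theta^*$ that SPRING leaves almost surely, for every $0<\eta\le\eta_0$ and every $\theta_0\ne\theta^*$.

\begin{lemma}
\label{lem:avg}
\begin{enumerate}
\item[(1)] If $\vartheta(0)=\theta_0$, then for every $T$, $\max_{k\le T/\eta}\norm{\theta_k-\vartheta(k\eta)}\to0$ in probability as $\eta\to0$.
\item[(2)] Let $\psi_{\theta^*}$ be an eigenstate and $M\succ0$. If $v^\top M\,DF(\theta^*)v<0$ for all $v\ne0$, then $\theta^*$ is attracting. If this form is positive for all $v\ne0$, then $\theta^*$ is repelling.
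\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:avg}.
\end{proof}

\section{Theoretical Analysis of SPRING with Persistent Walkers}
\label{sec:theory}

\subsection{The Drift Law}

Fix $\theta$. We use the following assumption, with a constant $K\ge1$.

\begin{assumption}
\label{ass:scores}
\begin{enumerate}
\item[(1)] $\norm{Ja}_4\le K\norm{Ja}_2$ for all $a\in\R^{N_p}$.
\item[(2)] $\norm{O(x)}^2\le K\lambda N_s$ for all $x$.
\end{enumerate}
\end{assumption}

For bounded logarithmic derivatives and fixed $\lambda$, part (2) allows $N_p$ to be any fixed multiple of $N_s$. In this regime $S_k$ need not be close to $S$.

Let $(X_j)$ be one stationary walker. The lagged SR matrices and gradients are
\[
S^{(j)}=J^*P^jJ=\E[O(X_0)O(X_j)^\top],\qquad g^{(j)}=2J^*P^j\bar E=2\E[O(X_0)\bar E(X_j)].
\]
The influence of a walker on itself, $j$ iterations later, is described by
\[
G_j=\lambda^{-1}\E[Q_j\cdots Q_0],\qquad\kappa_j(x,y)=\frac{O(x)^\top G_jO(y)}{N_s},\qquad k_j=\E\,\kappa_j(X_0,X_j).
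\]
Assumption~\ref{ass:scores} gives $|\kappa_j|\le K$. Put $(\calK_ju)(x)=\E[\kappa_j(X_0,X_j)u(X_j)\mid X_0=x]$ and
\[
\calK=\sum_{j\ge0}\mu^j\,\Pi\calK_j\Pi,\qquad\omega=\sum_{j\ge0}\mu^j\norm{\kappa_j(X_0,X_j)-k_j}_4 .
\]
Finally define $w$ and $f(z)=\sum_{j\ge1}f_jz^j$ by
\[
\Big(1+\sum_{j\ge0}k_jz^j\Big)^{-1}=w\,(1-f(z)),\qquad w=\frac1{1+k_0}.
\]

\begin{lemma}
\label{lem:coeff}
We have $\calK\succeq0$, $k_j\ge0$, $f_j\ge0$, and $f(z)\le\rho z$ for $0\le z\le1$. Moreover,
\begin{equation}
f_1\ge\frac{\max\big\{\tr S^{(1)}-2N_s\norm S,\ \lambda^2(\lambda+\norm S)^{-2}\tr S^{(1)}\big\}}{\tr S+\lambda N_s}.
\label{eq:f1}
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:coeff}.
\end{proof}

For $r\in L_0^2(\pi)$, let $F[r]$ be the drift \eqref{eq:drift} with $r$ in place of $\bar E$. For a positive operator $W$ on $L_0^2(\pi)$, let
\[
M_W=\lambda(1-\mu)I+J^*WJ,\qquad F_W[r]=-M_W^{-1}J^*Wr.
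\]
Thus $F_W[\bar E]$ is the regularized SR direction for the inner product $\ip{\cdot}{W\cdot}$.

\begin{theorem}
\label{thm:drift}
Under Assumption~\ref{ass:scores} there is a constant $C$, depending only on $K$ and $\mu$, such that for all $a\in\R^{N_p}$ and $r\in L^2_0(\pi)$,
\begin{equation}
\big|a^\top(F[r]-F_W[r])\big|\le C\varepsilon\,\norm{J(\lambda I+S)^{-1}a}\,\norm r
\label{eq:main}
\end{equation}
in each of the following cases:
\begin{enumerate}
\item[(1)] $W=(I+\calK)^{-1}$ and $\varepsilon=N_s^{-1/2}$;
\item[(2)] $W=w\,(I-f(\mu P))$ and $\varepsilon=N_s^{-1/2}+\omega$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:drift}.
\end{proof}

Without the factor $C\varepsilon$, the right side of \eqref{eq:main} is the Cauchy--Schwarz bound for the full-batch SR direction. Written out, case (2) says that
\begin{equation}
F\approx-\frac12\Big(\lambda_{\rm eff}I+S-\sum_{j\ge1}f_j\mu^jS^{(j)}\Big)^{-1}\Big(g-\sum_{j\ge1}f_j\mu^jg^{(j)}\Big),\qquad\lambda_{\rm eff}=\lambda(1-\mu)(1+k_0).
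\label{eq:law}
\end{equation}
If $\mu=0$ or $\rho=0$, both sums vanish. SPRING then follows a regularized natural gradient, even with fewer samples than parameters. The factor $1+k_0$ is an implicit regularization of the kind known for sketching \cite{lejeune}.

If $\mu\rho>0$, the gradient is mixed with the Dirichlet forms
\[
g-g^{(j)}=\E\big[(O(X_j)-O(X_0))(\Eloc(X_j)-\Eloc(X_0))\big].
\]
A force of Dirichlet form type is used deliberately in Wasserstein quantum Monte Carlo \cite{wqmc}. Here it is chosen by the sampler. Its weight need not be small: by \eqref{eq:f1}, $f_1$ is at least about $\tr S^{(1)}/\tr S$ once $\tr S\gg N_s(\lambda+\norm S)$.

The next lemma gives a condition for $\omega\to0$. A \emph{dependency graph} of a family of random variables is a graph on the family in which disjoint sets with no edge between them are independent.

\begin{lemma}
\label{lem:local}
Fix $\lambda$ and $\mu$. Consider a sequence of systems with $N_s\to\infty$, with $N_p/N_s$ bounded, and with uniformly bounded coordinates of $O$. Suppose that for every $j$ and $\delta>0$, the coordinates of $O(X_0)$ and $O(X_j)$ are each within $\delta$ in $L^2$ of centered variables, with the same bound, that have a dependency graph whose degree is bounded along the sequence. Then $\omega\to0$.
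\end{lemma}
\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

\subsection{The Stability Threshold at an Exact Ground State}

Suppose that $\psi^*=\psi_{\theta^*}$ is a ground state. Its local energy is constant, so $\theta^*$ is an equilibrium for every sampler. Its stability, however, depends on the sampler.

Let $\calL u=(\scrH-\Egs)(\psi^*u)/\psi^*$. This operator is self-adjoint and nonnegative on $L^2(\pi)$, and it annihilates constants. Differentiating $\Eloc$ gives $\partial_v\bar E=\calL Jv$ at $\theta^*$, and the Hessian of $L$ is $2J^*\calL J$. We call $\theta^*$ \emph{nondegenerate} if this Hessian is positive definite. Its \emph{alignment} is then
\[
\chi=\min_{v\ne0}\frac{\ip{Jv}{\calL Jv}}{\norm{Jv}\norm{\calL Jv}}=\min_{v\neq0}\operatorname{Corr}_\pi\big(\partial_v\log|\psi|,\ \partial_v\Eloc\big)\in(0,1].
\]

\begin{theorem}
\label{thm:stable}
For every $K$ and $0\le\mu<1$ there is a constant $C$ with the following property. Let $\theta^*$ be a nondegenerate exact ground state at which Assumption~\ref{ass:scores} holds, and evaluate $\rho$ and $\omega$ there. If
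\begin{equation}
\mu\rho^2<\frac{2\chi}{1+\chi}-C\big(N_s^{-1/2}+\omega\big),
\label{eq:threshold}
\end{equation}
then $\theta^*$ is attracting. If $P$ commutes with $\calL$, then $\chi>C(N_s^{-1/2}+\omega)$ suffices, whatever the value of $\rho$.
\end{theorem}
\begin{proof}
Since $\bar E=0$ at $\theta^*$, we have $DF(\theta^*)v=F[\calL Jv]$. Take $W$ and $\varepsilon$ from case (2) of Theorem~\ref{thm:drift}, and put $u=Jv$ and $a=M_Wv$. Because $\norm W\le1$ and $\norm{J(\lambda I+S)^{-1}J^*}\le1$, we have $\norm{J(\lambda I+S)^{-1}a}\le2\norm u$. Therefore
\[
v^\top M_W\,DF(\theta^*)v\le-\ip u{W\calL u}+2C\varepsilon\norm u\norm{\calL u}.
\]
Let $q=\mu\rho^2$. By Lemma~\ref{lem:coeff} the spectrum of $W/w$ lies in $[1-q,1]$, so $\norm{W/w-(1-q/2)I}\le q/2$. It follows that
\[
\ip u{W\calL u}\ge w\Big(\big(1-\tfrac q2\big)\chi-\tfrac q2\Big)\norm u\norm{\calL u}=\frac{w(1+\chi)}2\Big(\frac{2\chi}{1+\chi}-q\Big)\norm u\norm{\calL u}.
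\]
In the commuting case we use instead $\ip u{W\calL u}\ge w(1-\mu)\ip u{\calL u}$. Since $w\ge1/(1+K)$, Lemma~\ref{lem:avg} gives both claims after enlarging $C$.
\end{proof}

The angle estimate in this proof is the one that governs Jordan products of positive matrices \cite{strang}. The next theorem shows that its worst case is approached by local Hamiltonians with the standard sampler.

\begin{theorem}
\label{thm:unstable}
Fix $\lambda>0$ and $\mu,\rho\in(0,1)$, and use the heat-bath sampler with time $\tau=\log(1/\rho)$.
\begin{enumerate}
\item[(1)] Let $\chi\in(0,1)$ satisfy $\mu\rho^2>2\chi/(1+\chi)$. There is a sequence of systems of $N\to\infty$ spins, with $N_p$ and $N_s$ proportional to $N$, that has the following properties for large $N$.
\begin{enumerate}
\item[(a)] The Hamiltonian is a sum of bounded terms on disjoint blocks of bounded size. Its ground state is unique, and its gap does not depend on $N$.
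\item[(b)] The point $\theta^*=0$ is a nondegenerate exact ground state with alignment $\chi$ and second eigenvalue $\rho$. There Assumption~\ref{ass:scores} holds with a fixed $K$, and $\omega\to0$.
\item[(c)] There are initial points arbitrarily close to $\theta^*$ from which the averaged flow satisfies $L(\vartheta)\ge\Egs+cN$ at all sufficiently late times. Here $c>0$ does not depend on $N$.
\item[(d)] If $\mu$ is replaced by $0$, or the sampler by independent sampling, then $\theta^*$ is attracting.
\end{enumerate}
\item[(2)] For every $\gamma>0$ and all sufficiently small $\chi>0$, there is a sequence with properties (a)--(d), blocks of two spins and $N_p/N_s\to\gamma$, for which $\theta^*$ is repelling for large $N$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:unstable}.
\end{proof}

The example of \cite{wangliu} at $\mu=1$ concerns motion in the kernel of $S$, which leaves the wavefunction unchanged. Here $\mu<1$, $S(\theta^*)=I$, the initial momentum is zero, and the energy itself increases. A smaller step-size only slows the escape.

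\begin{remark}
Suppose that $\scrH$ is irreducible with nonpositive off-diagonal entries, and $\psi_\theta>0$. The chain with jump rates $-\scrH(x,y)\psi_\theta(y)/\psi_\theta(x)$ is reversible for $\pi_\theta$ and has generator $-\calL$ at $\theta^*$. Running it for any fixed time gives a sampler to which the commuting case of Theorem~\ref{thm:stable} applies.
\end{remark}

\subsection{An Extensive Error for the Transverse-Field Ising Chain}

When the ansatz is not exact, the lagged terms can move the equilibrium itself. On a ring of $N$ spins, consider
\[
\scrH=-\sum_i\sigma_i^z\sigma_{i+1}^z-h\sum_i\sigma_i^x,\qquad\psi_\theta(x)=\exp\Big(\sum_i\theta_ix_ix_{i+1}\Big).
\]
For $\theta=(\beta/2)\one$ with $\beta\ge0$ and $t=\tanh\beta$, the energy per site tends to $-t-h(1-t^2)$. For $h>1/2$, the minimum of this function is $e^*=-h-1/(4h)$.

\begin{theorem}
\label{thm:tfi}
Fix $h>1/2$, $\lambda,\tau,\gamma>0$ and $0\le\mu<1$, and let $N\to\infty$ with $N/N_s\to\gamma$. For independent or heat-bath sampling and large $N$, the averaged flow from $\theta=0$ converges. Let $e_N$ be its limiting energy per site.
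\begin{enumerate}
\item[(1)] If the sampling is independent, or if $\mu=0$, then $e_N\to e^*$.
\item[(2)] For the heat-bath sampler with time $\tau$ and $\mu>0$, we have $\liminf_Ne_N>e^*$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:tfi}.
\end{proof}

\section{Consequences for Momentum Control}
\label{sec:control}

\subsection{What the Subspace Overlap Measures}

Let $d_k=\lceil(\tr S_k)^2/\tr S_k^2\rceil$, with $d_k=0$ if $S_k=0$. Let the columns of $V_k$ be the $d_k$ leading orthonormal eigenvectors of $O_k^\top O_k$, with ties broken without reference to the order of the samples. PRIME-SR \cite{wangliu} increases the momentum with the overlap $\tilde\beta_k=\Vert V_k^\top V_{k-1}\Vert_F$, which is meant to indicate reliable sampling.

\begin{proposition}
\label{prop:overlap}
\begin{enumerate}
\item[(1)] For independent samples, kept in the order drawn, the expectation of $\tilde\beta_k^2$ given the past and the unordered batch $\calB_k$ equals $d_kd_{k-1}/(N_s-1)$.
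\item[(2)] Fix the system and $\theta$, and let the walkers be stationary. Suppose that $S\ne0$, that $\alpha=(\tr S)^2/\tr S^2$ is not an integer, and that the $\lceil\alpha\rceil$ leading eigenvalues of $S$ are separated from the others. Collect them in a diagonal matrix $\Sigma$, with orthonormal eigenvectors $U$. Then, in probability as $N_s\to\infty$,
\[
\tilde\beta_k\to\big\Vert\Sigma^{-1/2}U^\top S^{(1)}U\Sigma^{-1/2}\big\Vert_F .
\]
\end{enumerate}
\end{proposition}
\begin{proof}
(1) Since $d_k\le\operatorname{rank}O_k$ and $O_k\one=0$, the projector $V_kV_k^\top$ annihilates $\one$. Its conditional mean is permutation invariant and has trace $d_k$, so it equals $d_k(I-\one\one^\top/N_s)/(N_s-1)$. Take the trace against $V_{k-1}V_{k-1}^\top$.

(2) We have $V_k=O_k^\top U_k\Sigma_k^{-1/2}$, where $U_k,\Sigma_k$ are the leading eigenpairs of $S_k$. By the law of large numbers, $S_k\to S$, $S_{k-1}\to S$ and $O_kO_{k-1}^\top\to S^{(1)}$. The hypotheses give $U_k\Sigma_k^{-1}U_k^\top\to U\Sigma^{-1}U^\top$, and likewise for $k-1$. Expanding $\tilde\beta_k^2$ as a trace proves the claim.
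\end{proof}

So this indicator raises $\mu$ when the walkers are more correlated, whereas \eqref{eq:threshold} asks for a smaller $\mu$. This does not prove that PRIME-SR is unstable, since our theorems concern a fixed $\mu$.

\subsection{Rotating Walker Pools}

Keep $R$ pools of $N_s$ walkers. At iteration $k$, advance and use only pool $k\bmod R$, and leave the rest of SPRING unchanged. Apart from initializing the pools, this takes no extra wavefunction evaluations. Spacing out dependent data is also the idea behind the parallel SGD of \cite{bresler}. Let $F_R$ be the drift \eqref{eq:drift} of this method, and let $F_{\rm ind}$ be the drift for independent sampling.

\begin{proposition}
\label{prop:pools}
Lemma~\ref{lem:avg} holds for the method with $R$ pools and the drift $F_R$. Without Assumption~\ref{ass:scores}, for every $r\in L_0^2(\pi)$,
\[
\norm{F_R[r]-F_{\rm ind}[r]}\le\frac{\mu^R}{(1-\mu)\sqrt\lambda}\norm r .
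\]
\end{proposition}
\begin{proof}
The pools, listed in order of last use, form a finite irreducible chain that is smooth in $\theta$. Appendix~\ref{app:avg} uses nothing else about the sampler. For $j<R$, the batches $\calB_0,\dots,\calB_j$ come from different pools, so the first $R$ terms of the two series \eqref{eq:drift} agree. The remaining terms of each are bounded as in \eqref{eq:term}.
\end{proof}

Taking $r=\calL Jv$ gives the corresponding bound for the Jacobians at an exact ground state. The number of pools needed does not depend on the mixing time.

\section{Conclusion and Discussion}
\label{sec:conclusion}

In the regime studied here, SPRING with persistent walkers performs SR in an inner product determined by the sampler and the momentum. Neither momentum nor autocorrelation alone changes its equilibria or their stability at leading order. Together they can shift the energy density, and they can destabilize an exact ground state once $\mu\rho^2$ exceeds $2\chi/(1+\chi)$.

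The results have limits. The constants depend on $K$ and $\mu$ and are not optimized, and the admissible step-size depends on the system. The threshold is sharp over all systems, but a particular system may be stable beyond it. We do not treat wavefunctions with nodes and report no numerical experiments, so we do not claim that this mechanism caused the unstable electronic runs in \cite{wangliu}. At a finite step-size, rotating pools makes the walkers lag further behind $\pi_\theta$, and this trade-off remains to be quantified.

\begin{thebibliography}{99}
\small
\bibitem{abrahamsen} N.~Abrahamsen, Z.~Ding, G.~Goldshlager and L.~Lin. Convergence of variational Monte Carlo simulation and scale-invariant pre-training. \emph{J. Comput. Phys.}, 2024.
\bibitem{an} S.~An and X.~Huo. Adaptive optimizers can get a policy ranking wrong: momentum, dependent data, and a two-run remedy. arXiv:2611.01216.
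\bibitem{baizhou} Z.~Bai and W.~Zhou. Large sample covariance matrices without independence structures in columns. \emph{Statist. Sinica} 18, 2008.
\bibitem{bmp} A.~Benveniste, M.~M\'etivier and P.~Priouret. \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.
\bibitem{blm} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{bresler} G.~Bresler, P.~Jain, D.~Nagaraj, P.~Netrapalli and X.~Wu. Least squares regression with Markovian data: fundamental limits and algorithms. arXiv:2006.08916.
\bibitem{carleo} G.~Carleo and M.~Troyer. Solving the quantum many-body problem with artificial neural networks. \emph{Science} 355, 2017.
\bibitem{chen} A.~Chen and M.~Heyl. Empowering deep neural quantum states through efficient optimization. \emph{Nature Physics} 20, 2024.
\bibitem{clarkson} P.~M.~Clarkson and P.~R.~White. Simplified analysis of the LMS adaptive filter using a transfer function approximation. \emph{IEEE Trans. Acoust. Speech Signal Process.} 35, 1987.
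\bibitem{spring} G.~Goldshlager, N.~Abrahamsen and L.~Lin. A Kaczmarz-inspired approach to accelerate the optimization of neural network wavefunctions. \emph{J. Comput. Phys.}, 2024. arXiv:2401.10190.
\bibitem{weight} G.~Goldshlager, J.~Hu and L.~Lin. Worth their weight: randomized and regularized block Kaczmarz algorithms without preprocessing. Preprint, 2025.
\bibitem{sketch} G.~Goldshlager, J.~Hu and L.~Lin. A sketch-and-project analysis of subsampled natural gradient algorithms. arXiv:2508.21022.
\bibitem{huo} D.~Huo, Y.~Chen and Q.~Xie. Bias and extrapolation in Markovian linear stochastic approximation with constant stepsizes. arXiv:2210.00953.
\bibitem{hur} T.~Hur. Stochastic reconfiguration as statistical filtering for overparameterized neural quantum states. arXiv:2609.23334.
\bibitem{kaluza} T.~Kaluza. \"Uber die Koeffizienten reziproker Potenzreihen. \emph{Math. Z.} 28, 1928.
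\bibitem{km} V.~Koltchinskii and S.~Mendelson. Bounding the smallest singular value of a random matrix without concentration. \emph{Int. Math. Res. Not.}, 2015.
\bibitem{lejeune} D.~LeJeune, P.~Patil, H.~Javadi, R.~G.~Baraniuk and R.~J.~Tibshirani. Asymptotics of the sketched pseudoinverse. \emph{SIAM J. Math. Data Sci.} 6, 2024.
\bibitem{li} T.~Li, F.~Chen, H.~Chen and Z.~Wen. Convergence analysis of stochastic gradient descent with MCMC estimators. arXiv:2303.10599.
\bibitem{wqmc} K.~Neklyudov et al. Wasserstein quantum Monte Carlo: a novel approach for solving the quantum many-body Schr\"odinger equation. \emph{NeurIPS}, 2023.
\bibitem{rende} R.~Rende, L.~L.~Viteritti, L.~Bardone, F.~Becca and S.~Goldt. A simple linear algebra identity to optimize large-scale neural network quantum states. \emph{Commun. Phys.} 7, 2024.
\bibitem{sorella} S.~Sorella. Green function Monte Carlo with stochastic reconfiguration. \emph{Phys. Rev. Lett.} 80, 1998.
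\bibitem{strang} G.~Strang. Eigenvalues of Jordan products. \emph{Amer. Math. Monthly} 69, 1962.
\bibitem{wangliu} Y.~Wang and X.~Liu. Momentum stability and adaptive control in stochastic reconfiguration. arXiv:2604.18357.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:avg}}
\label{app:avg}

We use the Poisson equation method \cite{bmp}. Let $\bP_\theta$ be the transition operator of the whole batch, and regard $Q$ and $b$ as functions of $(\theta,\calB)$. The equation $\Psi=I+\mu\bP_\theta(\Psi Q)$ is a linear contraction in the supremum norm. Its solution
\[
\Psi(\calB)=\sum_{j\ge0}\mu^j\E[Q_j\cdots Q_1\mid\calB_0=\calB]
\]
is smooth in $\theta$, and so is $F=\E[\Psi b]$. The chain is finite and irreducible, so $h-\bP_\theta h=\bP_\theta(\Psi b)-F$ has a unique mean-zero solution, again smooth in $\theta$. Put $\Phi(\theta,\calB,v)=(\Psi(\calB)-I)v+h(\calB)$. The two equations give
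\[
\E[\Delta\theta_k+\Phi(\theta_k,\calB_k,\Delta\theta_k)\mid\text{past}]=\Phi(\theta_k,\calB_{k-1},\Delta\theta_{k-1})+F(\theta_k).
\]
Hence $z_k=\theta_k+\eta\Phi(\theta_k,\calB_{k-1},\Delta\theta_{k-1})$ satisfies
\begin{equation}
z_{k+1}=z_k+\eta F(\theta_k)+\eta\xi_k+\eta^2\zeta_k,
\label{eq:z}
\end{equation}
where $\xi_k$ is a martingale difference and $\eta\zeta_k=\Phi(\theta_{k+1},\calB_k,\Delta\theta_k)-\Phi(\theta_k,\calB_k,\Delta\theta_k)$.

(1) Stop when $\theta_k$ leaves a ball that contains a neighborhood of $\vartheta([0,T])$. Until then $\Delta\theta_k$, $\xi_k$, $\zeta_k$ and $(z_k-\theta_k)/\eta$ are bounded. By Doob's inequality, the partial sums of $\eta\xi_k$ up to time $T/\eta$ have a maximum of order $\sqrt\eta$ in $L^2$. Gronwall's inequality gives the claim.

(2) Translate so that $\theta^*=0$, and stop when $\theta_k$ leaves a small ball of radius $r_0\le1$. Both $b$ and $h$ vanish at $\theta^*$, so they are bounded by $C_1\norm\theta$. Let $C_0=2C_1/(1-\mu)$. If $\norm{\Delta\theta_{k-1}}\le C_0\norm{\theta_k}$, then
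\[
\norm{\Delta\theta_k}\le\tfrac{1+\mu}2C_0\norm{\theta_k},\qquad\norm{\theta_{k+1}}\ge(1-\eta C_0)\norm{\theta_k}.
\]
For small $\eta$, the bound $\norm{\Delta\theta_{k-1}}\le C_0\norm{\theta_k}$ therefore propagates from $k=0$. Consequently $\xi_k$, $\zeta_k$ and $(z_k-\theta_k)/\eta$ are at most $C\norm{\theta_k}$, and $\mathcal V_k=z_k^\top Mz_k$ is comparable to $\norm{\theta_k}^2$. The last comparison also holds at the stopping time.

In the negative case, \eqref{eq:z} gives $\E[\mathcal V_{k+1}\mid\text{past}]\le(1-c\eta)^2\mathcal V_k$ for small $r_0$ and $\eta$. Thus the stopped process $(1-c\eta)^{-2k}\mathcal V_k$ is a nonnegative supermartingale. By the maximal inequality, with probability at least $1-C\norm{\theta_0}^2$ it stays so small that $\norm{\theta_k}\le(r_0/2)(1-c\eta)^k$ up to the stopping time. On this event the process is never stopped.

In the positive case with $\theta_0\neq0$, the variable $x=\mathcal V_{k+1}/\mathcal V_k-1$ satisfies $|x|\le C\eta$ and $\E[x\mid\text{past}]\ge2c\eta$. Since $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$, we get $\E[\mathcal V_{k+1}^{-1}\mid\text{past}]\le(1-c\eta)\mathcal V_k^{-1}$. In the ball, $\mathcal V_k^{-1}$ is bounded below. Hence the probability of remaining there for $k$ steps tends to zero. \qed

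\section{Proofs for the Drift Law}

Write $n=N_s$. Replacing $O$ by $O/\sqrt\lambda$ and $\lambda$ by $1$ leaves $Q_k$, $\kappa_j$ and Assumption~\ref{ass:scores} unchanged. It multiplies both sides of \eqref{eq:main} by $\sqrt\lambda$. We therefore take $\lambda=1$. All walkers are stationary.

\subsection{Proof of Lemma~\ref{lem:coeff}}
\label{app:coeff}

On vector-valued functions of the batch, $\bP=P^{\otimes n}$ satisfies $0\preceq\bP\preceq I$. So does $T=Q^{1/2}\bP Q^{1/2}$, where $Q$ acts by multiplication. The Markov property gives
\[
a^\top G_ja'=\ip{Q^{1/2}a}{T^jQ^{1/2}a'}.
\]
By the spectral theorem, $G_j=\int_{[0,1]}s^j\,d\mathsf G(s)$ for a positive semidefinite matrix measure $\mathsf G$. In particular $G_j\succeq0$. Thus $\calK_j$ is self-adjoint and
\[
\ip u{\calK_ju}=n^{-1}\ip{G_j^{1/2}Ou}{P^jG_j^{1/2}Ou}\ge0.
\]
Likewise $S^{(j)}=\int_{[0,\rho]}s^j\,d\mathsf S(s)$. Hence
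\[
k_j=n^{-1}\tr(G_jS^{(j)})=n^{-1}\iint(ss')^j\tr\big(d\mathsf G(s)\,d\mathsf S(s')\big)
\]
is the moment sequence of a positive measure on $[0,\rho]$.

Add a unit atom at $0$ to this measure and normalize. The moments become $p_0=1$ and $p_j=wk_j$ for $j\ge1$, with $\sum_jp_jz^j=1/(1-f(z))$. Write $p_j=\ip e{Z^je}$, where $Z$ is multiplication by $s$ and $e$ is the constant function $1$. Let $\Pi_e=I-ee^*$. Inserting $I=ee^*+\Pi_e$ between the factors of $Z^j$, and grouping by the first $ee^*$, shows that
\[
f_j=\ip e{Z(\Pi_eZ)^{j-1}e}=\ip{Z^{1/2}e}{(Z^{1/2}\Pi_eZ^{1/2})^{j-1}Z^{1/2}e}\ge0.
\]
This is a case of Kaluza's theorem \cite{kaluza}. Since $p_j\le\rho^j$, we have $1/(1-f(z))\le1/(1-\rho z)$, that is, $f(z)\le\rho z$.

Finally, $f_1=k_1/(1+k_0)$ and $k_0\le\tr S/n$. The operator $\bP$ dominates the projector onto constants, so $a^\top G_1a=\ip{Qa}{\bP Qa}\ge\norm{G_0a}^2$. Thus $nk_1\ge\tr(G_0^2S^{(1)})$. Operator convexity of the inverse gives $G_0\succeq(I+S)^{-1}\succeq(1+\norm S)^{-1}I$. Also $G_0^2\succeq I-2(I-G_0)$, and $\tr(I-G_0)\le n$ because $S_0$ has rank at most $n$. These two bounds give \eqref{eq:f1}. \qed

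\subsection{Auxiliary Estimates}

In this subsection and the next, Assumption~\ref{ass:scores} holds and constants depend only on $K$ and $\mu$.

A prime denotes removal of walker $1$. Thus $\bar O'_t$ is the mean of $O$ over the other walkers at time $t$, and $S'_t$ is their centered scatter matrix divided by $n-1$. A double prime denotes removal of walker $1$ and one further walker $i$, with the same divisor. The update formula for a scatter matrix gives
\begin{equation}
\begin{aligned}
S_t&=S'_t+n^{-1}D_tD_t^\top,&D_t&=O(X_{t,1})-\bar O'_t,\\
S'_t&=S''_t+c_nD'_tD_t'^\top,&D'_t&=O(X_{t,i})-\bar O''_t,
\end{aligned}
\label{eq:rankone}
\end{equation}
where $c_n=(n-2)/(n-1)^2\le1/n$. A sum of $m$ independent copies of $O$ has fourth moment at most $3m^2(Kn)^2$. Hence
\begin{equation}
\Vert\bar O'_t\Vert_4+\Vert\bar O''_t\Vert_4\le C.
\label{eq:mean}
\end{equation}
For $t\ge s$, let $\Gamma_{t,s}=(I+S_t)^{-1}\cdots(I+S_s)^{-1}$, and define $\Gamma'_{t,s}$ and $\Gamma''_{t,s}$ analogously. These matrices have norm at most one, and $\E\Gamma_{t,s}=G_{t-s}$.

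\begin{lemma}
\label{lem:passive}
Let $A_t\succeq0$, and let $V_t$ be matrices. Suppose that $y_{-1}=\tilde y_{-1}$ and
\[
(I+A_t+V_tV_t^\top)y_t=y_{t-1},\qquad(I+A_t)\tilde y_t=\tilde y_{t-1}\qquad(t\ge0).
\]
Then
\[
\tilde y_t-y_t=\sum_{s=0}^t(I+A_t)^{-1}\cdots(I+A_s)^{-1}V_sV_s^\top y_s,\qquad\sum_{s=0}^t\Vert V_s^\top y_s\Vert^2\le\sum_{s=0}^t\Vert V_s^\top\tilde y_s\Vert^2 .
\]
\end{lemma}
\begin{proof}
The difference $d_s=\tilde y_s-y_s$ solves $(I+A_s)d_s-d_{s-1}=V_sV_s^\top y_s$ with $d_{-1}=0$. This gives the identity. Multiplying by $d_s^\top$ and summing gives
\[
\sum_s(V_s^\top d_s)^\top V_s^\top y_s\ge\sum_s\big(\norm{d_s}^2-d_s^\top d_{s-1}\big)\ge0.
\]
Thus $\sum_s\Vert V_s^\top y_s\Vert^2\le\sum_s(V_s^\top\tilde y_s)^\top V_s^\top y_s$. Now apply Cauchy--Schwarz.
\end{proof}

\begin{lemma}
\label{lem:lower}
Let $\hat S$ be one of $S_t$, $S'_t$, $S''_t$, and let $\Lambda=\Vert(I+S)^{1/2}(I+\hat S)^{-1/2}\Vert$. Then $\E\Lambda^4\le C$.
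\end{lemma}
\begin{proof}
We use the small-ball method \cite{km}. Among the walkers in $\hat S$, choose $m=\lfloor(n-2)/2\rfloor\ge n/5$ disjoint pairs. Let $Z_l$ be the difference of $O$ over pair $l$, divided by $\sqrt2$. These vectors are independent with covariance $S$. The pair contrasts are orthonormal and orthogonal to $\one$, so $\hat S\succeq n^{-1}\sum_lZ_lZ_l^\top$.

Let $\varphi(x)=\min(x^2,1)$ and $\mathcal A=\{a:a^\top Sa=1,\ \norm a\le r_1\}$. On $\mathcal A$ we have $\E(a^\top Z_l)^4\le4K^4$, so the Paley--Zygmund inequality gives $\E\varphi(a^\top Z_l)\ge p:=1/(32K^4)$. By symmetrization and contraction \cite{blm},
\[
\E\sup_{a\in\mathcal A}\Big(\E\varphi(a^\top Z_1)-\frac1m\sum_l\varphi(a^\top Z_l)\Big)\le4r_1\sqrt{\tr S/m}\le4r_1\sqrt{5K}.
\]
Choose $r_1$ so that the last quantity equals $p/4$. By the bounded differences inequality, with probability at least $1-e^{-mp^2/8}$ we have $m^{-1}\sum_l(a^\top Z_l)^2\ge p/2$ on $\mathcal A$. (This is trivial if $\mathcal A$ is empty.) On that event, homogeneity gives $a^\top Sa\le\max\{\norm a^2/r_1^2,\ 10\,a^\top\hat Sa/p\}$ for all $a$, so $\Lambda\le C$. On its complement, $\Lambda^2\le1+Kn$.
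\end{proof}

\begin{lemma}
\label{lem:conc}
For deterministic unit vectors $v,v'$,
\[
\big\Vert v^\top(\Gamma'_{t,s}-G_{t-s})v'\big\Vert_2\le C(t-s+1)/\sqrt n.
\]
\end{lemma}
\begin{proof}
Fix $i\ge2$. For $s\le l\le t$, put $p_l=(\Gamma''_{t,l})^\top v$ and $p'_l=\Gamma''_{l,s}v'$. By \eqref{eq:rankone}, both parts of Lemma~\ref{lem:passive}, and Cauchy--Schwarz,
\[
\big|v^\top(\Gamma'_{t,s}-\Gamma''_{t,s})v'\big|\le\frac1n\Big(\sum_l(p_l^\top D'_l)^2\Big)^{1/2}\Big(\sum_l(p_l'^\top D'_l)^2\Big)^{1/2}.
\]
Each of $p_l,p'_l$ is independent of walker $i$ and equals $(I+S''_l)^{-1}$ applied to a vector of norm at most one. For such a vector $p$, Assumption~\ref{ass:scores}(1), Lemma~\ref{lem:lower} and \eqref{eq:mean} give
\[
\Vert p^\top D'_l\Vert_4\le K\Vert S^{1/2}p\Vert_4+\Vert\bar O''_l\Vert_4\le C.
\]
Hence $\Vert v^\top(\Gamma'_{t,s}-\Gamma''_{t,s})v'\Vert_2\le C(t-s+1)/n$.

The Efron--Stein inequality \cite{blm} states that $\Var Y\le\sum_i\E(Y-Y_i)^2$ whenever $Y$ is a function of independent variables and $Y_i$ does not depend on the $i$th one. Applied to the walker trajectories, it gives $\Var(v^\top\Gamma'_{t,s}v')\le C(t-s+1)^2/n$. The removal estimate for walker $1$ is proved in the same way, and gives $|v^\top(\E\Gamma'_{t,s}-G_{t-s})v'|\le C(t-s+1)/n$.
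\end{proof}

\subsection{Proof of Theorem~\ref{thm:drift}}
\label{app:drift}

Fix $a$, and write $\norm a_*=\norm{J(I+S)^{-1}a}$. Define
\[
y_t=\Gamma_{t,0}a,\qquad e_t=D_t^\top y_t,\qquad u_t(x)=\E[e_t\mid X_{t,1}=x],\qquad u=\sum_{t\ge0}\mu^tu_t,\qquad\bar y=\sum_{t\ge0}\mu^t\E y_t.
\]

\paragraph{Step 1: exact identities.}
The value of $O$ at walker $1$, centered by the batch mean, is $\frac{n-1}nD_t$. By exchangeability, for every function $r$,
\begin{equation}
\E[r_t^\top O_t^\top y_t]=\E[r(X_{t,1})e_t]=\ip r{u_t}.
\label{eq:exch}
\end{equation}
Taking $r=1$ shows that $u_t\in L_0^2(\pi)$. By transposition and time reversal, the left side of \eqref{eq:exch} equals $a^\top\E[Q_t\cdots Q_0O_0r_0]$. Taking $r=Ja'$ in \eqref{eq:exch} gives $J^*u_t=\E[S_ty_t]=\E[y_{t-1}-y_t]$, where $y_{-1}=a$. Summing over $t$ with weights $\mu^t$, we obtain
\begin{equation}
a^\top F[r]=-\ip ur,\qquad(1-\mu)\bar y+J^*u=a.
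\label{eq:exact}
\end{equation}

\paragraph{Step 2: an a priori bound.}
Exchangeability also gives $\E e_t^2=\frac n{n-1}\E[y_t^\top S_ty_t]$. We bound this in two ways. Lemma~\ref{lem:passive} with $A_s=0$ and $V_s=O_s$ gives $\E[y_t^\top S_ty_t]\le(t+1)a^\top Sa$. On the other hand, $y_t^\top(I+S_t)y_t\le\norm{y_{t-1}}^2$, so this quantity is nonincreasing in $t$. With Lemma~\ref{lem:lower}, it follows that
\[
\E[y_t^\top S_ty_t]\le\E[a^\top Q_0a]\le Ca^\top(I+S)^{-1}a.
\]
Now $e_t$ is linear in $a$. Apply the first bound to the component of $a$ in the spectral subspace $\{S\le1\}$, and the second to the remaining component. This yields
\begin{equation}
\norm{e_t}_2\le C\sqrt{t+1}\,\norm a_*,\qquad\norm u\le C\norm a_*.
\label{eq:apriori}
\end{equation}

\paragraph{Step 3: removing one trajectory.}
Let $y'_t=\Gamma'_{t,0}a$. By \eqref{eq:rankone} and Lemma~\ref{lem:passive},
\begin{equation}
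y'_t-y_t=\frac1n\sum_{s=0}^t\Gamma'_{t,s}D_se_s.
\label{eq:dyson}
\end{equation}
Multiplying by $D_t^\top$ gives
\begin{equation}
e_t+\sum_{s=0}^t\big(\kappa_{t-s}(X_{t,1},X_{s,1})+\delta_{t,s}\big)e_s=D_t^\top y'_t,
\label{eq:cavity}
\end{equation}
where $\delta_{t,s}=n^{-1}D_t^\top\Gamma'_{t,s}D_s-\kappa_{t-s}(X_{t,1},X_{s,1})$. We take conditional expectations of the terms given $X_{t,1}=x$.

First condition on the whole trajectory of walker $1$, which is independent of $\Gamma'$ and $\bar O'$. Expand $D_t$ and $D_s$, and use $\norm O^2\le Kn$. By Lemma~\ref{lem:conc}, the term
\[
n^{-1}O(X_{t,1})^\top(\Gamma'_{t,s}-G_{t-s})O(X_{s,1})
\]
has conditional $L^2$ norm at most $C(t-s+1)/\sqrt n$. By \eqref{eq:mean}, the three terms containing $\bar O'$ have conditional $L^2$ norm at most $C/\sqrt n$. These bounds hold for every trajectory. Conditional Cauchy--Schwarz and Jensen's inequality then give
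\[
\norm{\E[\delta_{t,s}e_s\mid X_{t,1}]}_2\le C(t+1)n^{-1/2}\norm{e_s}_2.
\]

Next, $e_s$ depends only on times up to $s$. Given $X_{s,1}$, it is therefore independent of $X_{t,1}$. With reversibility, this gives
\[
\E[\kappa_{t-s}(X_{t,1},X_{s,1})e_s\mid X_{t,1}=x]=(\calK_{t-s}u_s)(x).
\]

Finally, $\E[D_t^\top y'_t\mid X_{t,1}=x]$ equals $(J\E y'_t)(x)$ plus a constant. Since $\norm{D_s}\le2\sqrt{Kn}$, equation \eqref{eq:dyson} and Lemma~\ref{lem:lower} give
\[
\norm{J(\E y'_t-\E y_t)}\le Cn^{-1/2}\sum_{s=0}^t\norm{e_s}_2.
\]

Apply $\Pi$ to the conditioned equation \eqref{eq:cavity} and use \eqref{eq:apriori}. We find that $u_t+\sum_{s\le t}\Pi\calK_{t-s}u_s-J\E y_t$ has norm at most $C(t+1)^{5/2}n^{-1/2}\norm a_*$. Summation with weights $\mu^t$ yields
\begin{equation}
\norm{(I+\calK)u-J\bar y}\le Cn^{-1/2}\norm a_*.
\label{eq:closed}
\end{equation}
Since $\norm\calK\le K/(1-\mu)$, this also gives $\norm{J\bar y}\le C\norm a_*$.

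\paragraph{Step 4: conclusion.}
Let $W_1$ and $W_2$ be the operators in cases (1) and (2). Note that $W_2=(I+\sum_jk_j\mu^jP^j)^{-1}$. Both operators lie between $(1+K/(1-\mu))^{-1}I$ and $I$. For $v\in L^2_0(\pi)$, H\"older's inequality gives
\[
\Big\Vert\Big(\sum_jk_j\mu^jP^j-\calK\Big)v\Big\Vert\le\omega\norm v_4.
\]
The operator $P$ is a contraction on $L^4$, and $f_j\ge0$ with $\sum_jf_j\le1$. Hence $\norm{W_2J\bar y}_4\le2\norm{J\bar y}_4\le2K\norm{J\bar y}$. The resolvent identity now gives $\norm{(W_1-W_2)J\bar y}\le C\omega\norm a_*$. Together with \eqref{eq:closed}, this shows that in both cases
\[
u=WJ\bar y+\varrho,\qquad\norm\varrho\le C\varepsilon\norm a_*.
\]
Substituting in \eqref{eq:exact} gives $M_W\bar y=a-J^*\varrho$. Therefore
\[
u-WJM_W^{-1}a=(I-WJM_W^{-1}J^*)\varrho.
\]
Because $0\preceq W^{1/2}JM_W^{-1}J^*W^{1/2}\preceq I$, the right side has norm at most $C\norm\varrho$. Pairing with $r$ and using \eqref{eq:exact} proves \eqref{eq:main}. \qed

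\subsection{Proof of Lemma~\ref{lem:local}}
\label{app:local}

Fix $j$ and $\delta$, and let $Z,Z'$ be the approximations of $O(X_0),O(X_j)$. Since $\norm{G_j}\le1$, the $L^2$ distance between $\kappa_j(X_0,X_j)$ and $Z^\top G_jZ'/n$ is at most $C\delta$, with $C$ independent of $\delta$.

The covariance of $Z_aZ'_b$ and $Z_cZ'_d$ vanishes unless both $Z_c$ and $Z'_d$ are within graph distance two of $\{Z_a,Z'_b\}$. Indeed, otherwise either the two products are independent, or one of $Z_c,Z'_d$ is independent of the other three factors. So the covariance matrix of these products has boundedly many nonzero entries in each row, all of them bounded. Hence $\Var(Z^\top G_jZ')\le C_{j,\delta}\norm{G_j}_F^2\le C_{j,\delta}N_p$.

Let $n\to\infty$ and then $\delta\to0$. This shows that $\kappa_j-k_j\to0$ in $L^2$. These variables are bounded uniformly in $j$ and $n$, so the convergence holds in $L^4$. Dominated convergence in $j$ gives $\omega\to0$. \qed

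\section{Proof of Theorem~\ref{thm:unstable}}
\label{app:unstable}

\paragraph{Construction.}
On a block of $m\ge2$ spins with the uniform measure, consider the unit vectors
\[
\phi_\pm(x)=\sqrt{\tfrac{1+\chi}2}\;x_1\pm\sqrt{\tfrac{1-\chi}2}\;x_1x_2\cdots x_m,\qquad\ip{\phi_+}{\phi_-}=\chi.
\]
Define the block Hamiltonian
\[
\mathsf h=\chi^{-1}\phi_-\phi_-^*+\Pi-\phi_+\phi_+^*.
\]
It is real symmetric, annihilates constants, and satisfies $\mathsf h\phi_+=\phi_-$. It is positive definite on mean-zero functions, because a null vector would be both parallel to $\phi_+$ and orthogonal to $\phi_-$.

Take $n_1$ single spins $x_i$, each with Hamiltonian $(1-\sigma^x)/2$, and $n_2$ blocks $x^{(l)}$, each with Hamiltonian $\mathsf h$. The unique ground state is constant, $\Egs=0$, and (a) holds. The ansatz is
\[
\log\psi_\theta=\sum_{i=1}^{n_1}\theta_ix_i+\sum_{l=1}^{n_2}\theta_{n_1+l}\,\phi_+(x^{(l)}).
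\]
For part (1), take $n_1=qN_s$ and $n_2=N_s$, with integers $q,m$ chosen below. For part (2), take $m=2$, $n_1=0$ and $n_2=\lceil\gamma N_s\rceil$.

\paragraph{Properties (b) and (d).}
At $\theta^*=0$ we have $\calL=\scrH$ and $\norm{Jv}=\norm{\calL Jv}=\norm v$. Also $\ip{Jv}{\calL Jv}\ge\chi\norm v^2$, with equality on the block coordinates. So the alignment is $\chi$. A product of $d$ distinct spins is an eigenfunction of $P$ with eigenvalue $\rho^d$, so the second eigenvalue is $\rho$.

Let $a$ be the vector that is $0$ on the single spins and $1$ on the blocks. At $\theta=ta$ with $0\le t\le1$, the coordinates of $O$ are independent and bounded, with variances bounded below. Hence Assumption~\ref{ass:scores} holds with a fixed $K$, and $\norm S\le2$ because $\phi_+^2\le2$. Different blocks and single spins evolve independently. Lemma~\ref{lem:local}, applied along an arbitrary sequence of values of $t$, shows that $\omega\to0$ uniformly in $t$. This proves (b). The same argument applies when $\mu=0$ or the sampling is independent, and then Theorem~\ref{thm:stable} gives (d).

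\paragraph{The drift along a line.}
The system and the sampler are equivariant under permutations of the blocks. They are also equivariant under changing the signs of a single spin and of its parameter. Hence $F(ta)=\varphi_N(t)a$ for a scalar function $\varphi_N$, and the line is invariant under the averaged flow.

Use case (2) of Theorem~\ref{thm:drift} at $ta$. By independence and symmetry, $M_Wa=m_Wa$ for a number $m_W\in[\lambda(1-\mu),\lambda+2]$. Let $tA_j(t)$ be the covariance, at lag $j$, between $\phi_+$ and the local energy of one block. That local energy is $t\phi_-+\mathcal O(t^2)$. Thus $A_j(t)$ is bounded uniformly in $j$ and $0<t\le1$, and for each $j$, as $t\to0$,
\[
A_j(t)\to A_j:=\ip{\phi_+}{P^j\phi_-}=\frac{1+\chi}2\rho^j-\frac{1-\chi}2\rho^{mj}>0.
\]
Note that $A_0=\chi$. Since $\norm{Ja}\le C\sqrt{n_2}$ and $\Vert\bar E\Vert\le Ct\sqrt{n_2}$, estimate \eqref{eq:main} gives
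\begin{equation}
\frac{\varphi_N(t)}t=\frac w{m_W}\Big(\sum_{j\ge1}f_j\mu^jA_j(t)-A_0(t)\Big)+o(1)\qquad(N\to\infty),
\label{eq:line}
\end{equation}
uniformly in $0<t\le1$. Because $0\le f_j\le1$ and $A_j>0$, the bracket is at least
\begin{equation}
f_1\mu A_1-\chi-\sum_{j\ge0}\mu^j|A_j(t)-A_j|.
\label{eq:bracket}
\end{equation}
The last sum does not depend on $N$, and it tends to zero with $t$.

For part (1), the single spins contribute $n_1\rho$ to $\tr S^{(1)}$, and the blocks contribute a nonnegative amount. The first bound in \eqref{eq:f1} gives, for $q>4/\rho$,
\[
f_1\ge\frac{q\rho-4}{q+2+\lambda}.
\]
As $q,m\to\infty$, the resulting lower bound on $f_1\mu A_1$ tends to $\mu\rho^2(1+\chi)/2$, which exceeds $\chi$. Fix $q$ and $m$ so large that the lower bound exceeds $\chi$.

For part (2), $A_1\ge(\rho-\rho^2)/2$. The quantity $\tr S^{(1)}/n_2$ is independent of $N$ and is at least $\rho^2$ at $t=0$. So it is at least $\rho^2/2$ for small $t$. The second bound in \eqref{eq:f1} then gives
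\[
f_1\ge\frac{\lambda^2}{(\lambda+2)^2}\cdot\frac{\rho^2}{2(2+\lambda/\gamma)}.
\]
These two lower bounds do not involve $\chi$. Hence $f_1\mu A_1-\chi$ is bounded below by a positive constant whenever $\chi$ is small enough.

In both parts, \eqref{eq:line} and \eqref{eq:bracket} provide $t_0,c_0>0$ such that $\varphi_N(t)\ge c_0t$ on $(0,t_0]$ for all large $N$.

\paragraph{Property (c).}
The flow from any $ta$ with $0<t<t_0$ reaches $t_0a$ in finite time and never returns below it. Along the line, the energy is $n_2\ell(t)$, where $\ell(t)$ is the Rayleigh quotient of $\mathsf h$ at $e^{t\phi_+}$. This function is continuous, and positive for $t>0$. As $t\to\infty$, it tends to the Rayleigh quotient of the indicator of the maximizers of $\phi_+$. That indicator is not constant, so the limit is positive. Hence $\inf_{t\ge t_0}\ell(t)>0$, which proves (c).

\paragraph{Repulsion in part (2).}
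At $\theta^*=0$ we have $M_W=m_WI$ and $J^*P^j\calL J=A_jI$. Applying Theorem~\ref{thm:drift} with $r=\calL Jv$ gives, in operator norm,
\[
DF(0)=\frac w{m_W}\Big(\sum_{j\ge1}f_j\mu^jA_j-\chi\Big)I+o(1).
\]
The scalar is bounded below by a positive constant. Lemma~\ref{lem:avg}(2) with $M=I$ shows that $\theta^*$ is repelling. \qed

\section{Proof of Theorem~\ref{thm:tfi}}
\label{app:tfi}

Let $t^*=1/(2h)$ and fix $t_1\in(t^*,1)$. Consider $\theta=(\beta/2)\one$ with $t=\tanh\beta\in[0,t_1]$. All estimates below are uniform in $t$. By translation invariance, $F=\varphi_N(t)\one$, so the flow from $0$ is one-dimensional.

\paragraph{Verification of the assumptions.}
Under $\pi$, the bonds $s_i=x_ix_{i+1}$ have density $(1+\prod_is_i)/(1+t^N)\le2$ with respect to independent signs of mean $t$. Their moments of degree at most four therefore agree with the independent ones up to exponentially small errors. Thus $S=(1-t^2)I+o(1)$ in operator norm, and the density bound gives $\norm{Ja}_4\le C\norm a$. Since $\norm O^2\le4N$, Assumption~\ref{ass:scores} holds with a fixed $K$.

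Put $q=\tanh2\beta$, which is bounded away from $1$. A heat-bath update copies each of the two neighbors with probability $q/2$, and otherwise uses a fair coin. Construct the stationary process from independent clocks and choices at each site. Tracing a spin backward in time gives a nearest-neighbor walk, which ends at a coin after a geometric number of steps. So a bond, at any fixed time, is determined by the randomness within distance $d$ of it, except with probability at most $2q^d$. The conditional expectations given this local randomness satisfy the hypothesis of Lemma~\ref{lem:local}. Hence $\omega\to0$. For independent sampling, use independent copies of the construction.

\paragraph{The local energy.}
Let $Y_l=\sum_ix_ix_{i+l}$, and let $\bar Y_l$ be its centered version. Then $J\one=\bar Y_1$. Flipping spin $i$ multiplies $\psi$ by $e^{-\beta(s_{i-1}+s_i)}$, so
\[
\Eloc=-hN\cosh^2\beta-(1-h\sinh2\beta)Y_1-h\sinh^2\beta\;Y_2.
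\]
Up to errors $o(N)$, the bond moments give $\E Y_1=Nt$, $\E Y_2=Nt^2$ and
\[
\Vert\bar Y_1\Vert^2=N(1-t^2),\qquad\ip{\bar Y_1}{\bar Y_2}=2Nt(1-t^2),\qquad\Vert\bar Y_2-2t\bar Y_1\Vert^2=N(1-t^2)^2.
\]
Consequently $\Vert\bar E\Vert^2\le CN$, and
\begin{equation}
\frac LN=e^*+h(t-t^*)^2+o(1),\qquad\frac{\ip{\bar Y_1}{\bar E}}{\Vert\bar Y_1\Vert^2}=2ht-1+o(1).
\label{eq:tfienergy}
\end{equation}
In case (2) of Theorem~\ref{thm:drift}, the matrix $M_W$ is circulant. So $M_W\one=m_W\one$, with $m_W$ bounded above and below. Taking $a=\one$ gives
\begin{equation}
\varphi_N(t)=-\frac{w(1-t^2)}{m_W}B(t)+o(1),\qquad B(t)=\frac{\ip{\bar Y_1}{(I-f(\mu P))\bar E}}{\Vert\bar Y_1\Vert^2}.
\label{eq:tfidrift}
\end{equation}

\paragraph{Part (1).}
Here $f(\mu P)=0$, so $B(t)=2ht-1+o(1)$. The flow from $0$ converges to the first positive zero of $\varphi_N$, which is $t^*+o(1)$. Now use \eqref{eq:tfienergy}.

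\paragraph{Part (2).}
Write $P=e^{-\tau A}$. The copying rule gives
\[
A\bar Y_l=2\bar Y_l-q(\bar Y_{l-1}+\bar Y_{l+1})\quad(1\le l\le N-1),\qquad\bar Y_0=\bar Y_N=0.
\]
The span of the $\bar Y_l$ is therefore invariant. The eigenvalues of $A$ on it are among those of this tridiagonal matrix, so they lie in $[0,4]$. Let $\nu$ be the spectral measure of $A$ in the unit vector $\bar Y_1/\Vert\bar Y_1\Vert$. Since $A\bar Y_1=2\bar Y_1-q\bar Y_2$, the variance of $\nu$ is $q^2(1-t^2)+o(1)$.

The same identity gives $\bar E=c_1\bar Y_1+c_2A\bar Y_1$ for a constant $c_1$, where $c_2=h\sinh^2\beta/q>0$ for $t>0$ and $c_2=0$ for $t=0$. Using \eqref{eq:tfienergy}, we obtain
\[
B(t)=(2ht-1)\int\big(1-f(\mu e^{-\tau x})\big)\,d\nu(x)-c_2\sum_{j\ge1}f_j\mu^j\Cov_\nu(x,e^{-j\tau x})+o(1).
\]
The integral lies in $[1-\mu,1]$. Every covariance is nonpositive, since $e^{-j\tau x}$ is decreasing. Writing the covariance with two independent copies of $x$ gives $-\Cov_\nu(x,e^{-\tau x})\ge\tau e^{-4\tau}\Var_\nu(x)$.

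It remains to bound $f_1$ from below. For a centered bond $\bar s_i$, the function $A\bar s_i$ is bounded by $4$, and $\norm{\bar s_i}$ is bounded below. Jensen's inequality for its spectral measure gives
\[
\ip{\bar s_i}{e^{-\tau A}\bar s_i}\ge\norm{\bar s_i}^2e^{-4\tau/\norm{\bar s_i}}.
\]
Hence $\tr S^{(1)}\ge cN$, and \eqref{eq:f1} bounds $f_1$ below by a positive constant.

There is therefore $c_3>0$ such that
\[
B(t)\ge-2h(t^*-t)+c_3-o(1)\qquad(t^*/2\le t\le t^*).
\]
Fix $\delta>0$ with $\delta\le t^*/2$ and $2h\delta<c_3$. By \eqref{eq:tfidrift}, $\varphi_N(t^*-\delta)<0$ for large $N$. Also $B(0)\le-(1-\mu)+o(1)$, so $\varphi_N(0)>0$. The flow from $0$ thus converges to a point with $0<t<t^*-\delta$. By \eqref{eq:tfienergy}, $\liminf_Ne_N\ge e^*+h\delta^2$. \qed

\end{document}
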